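# DIMENSION-FREE SILVER ACCELERATION FOR ZEROTH-ORDER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze zeroth-order gradient descent with orthonormal two-point batches, predetermined stepsizes and no momentum. Let a convex objective have curvature bounded by a matrix $H$ of norm $L$, and let $R$ bound the initial distance to a minimizer. We construct a damped Silver schedule whose last iterate has expected error $O(LR^2N^{-1.271})$ after $N$ steps. Its average batch size is $O(\operatorname{tr}[(H/L)^{0.606}]\log^4N)$, whatever the dimension $d$. The bound has no variance floor and does not assume bounded iterates. With $q\approx0.786$, the same construction reaches accuracy $\varepsilon$ in $\widetilde O(d^{1-q}(R^2\operatorname{tr}H/\varepsilon)^q)$ queries. In high dimension, the exponent $q$ is optimal over all deterministic choices of nonnegative stepsizes and batch sizes.

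## 1 INTRODUCTION

Zeroth-order (ZO) methods minimize a function from its values alone. They are attractive when backpropagation is unavailable or takes too much memory, as in forward-only fine-tuning (Malladi et al., 2023). There $d$ is very large, so a useful acceleration should not spend $d$ queries per step.

**Silver stepsizes in ZO.** Put
$$\rho=1+\sqrt2,\qquad p=\log_2\rho\approx1.2716,\qquad q=1/p\approx0.7864,\qquad \beta=1-q/2\approx0.6068 .$$
With exact gradients, Silver stepsizes $\alpha_t/L$ give error $O(LR^2N^{-p})$ (Altschuler & Parrilo, 2023). The paper *Silver Stepsize for Faster Zeroth-Order Optimization*, cited below as [ZS], combines them with $B_t\propto\alpha_t$ orthonormal two-point probes per step.

**The bottleneck.** Theorem 4.5 of [ZS] adds a variance term to the Silver rate. For bounded iterates, this term is estimated by a quantity of order $dLR^2\sum_t\alpha_t^2/B_t$. Since $B_t\le d$, the estimate grows with $N$. Full finite differences recover the Silver rate, but cost $2d$ queries per step.

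**This work: charging noise at its own time scale.** Noise in a direction of curvature $\lambda$ hardly affects a stretch of steps whose sum is much less than $1/\lambda$. We build this fact into the Silver recursion and allocate batches along the recursion tree.

Write $\kappa=LR^2/\varepsilon$ and $r_\nu=\operatorname{tr}[(H/L)^\nu]\le d$. The table compares query bounds for general convex objectives, without constants and logarithms.

| Method | Momentum | Queries |
|---|---|---|
| Constant stepsize (Nesterov & Spokoiny, 2017) | no | $d\kappa$ |
| Silver steps with full finite differences | no | $d\kappa^{q}$ |
| Randomized steps (arXiv:2612.49304) with full finite differences | no | $d\kappa^{0.735}$ |
| Accelerated random search (Nesterov & Spokoiny, 2017) | yes | $d\sqrt\kappa$ |
| Accelerated coordinate descent (Allen-Zhu et al., 2016) | yes | $\sqrt{d\,r_1\kappa}$ |
| **Corollary 4.7(a)** | no | $r_\beta\,\kappa^{q}$ |
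| **Corollary 4.7(c)** | no | $d^{1-q}(r_1\kappa)^{q}$ |

Our contributions are the following.

- **A dimension-free Silver rate.** If $\lambda_i(H)\le Li^{-2}$, for example, then $\widetilde O(\kappa^q)$ queries suffice in every dimension. For large $d$ this improves on every earlier bound in the table, including those with momentum.
- **Acceleration under weaker spectral decay.** A bound on $r_\nu$ for any $\nu<1$ gives a dimension-free query bound that is sublinear in $\kappa$.
- **A lower bound over all batch allocations.** On $L$-smooth convex functions in high dimension, every deterministic schedule of batches and nonnegative stepsizes needs $d\kappa^{q-o(1)}$ queries.

**Organization.** Sections 2 and 3 give background. Section 4 presents the results and the algorithm. Appendices A and B complete the upper bound, and Appendix C proves the lower bound.

## 2 RELATED WORK

**ZO with weak dimension dependence.** Malladi et al. (2023) replace $d$ by the effective rank of a curvature envelope. Yue et al. (2023) obtain spectrum-dependent accelerated rates for quadratics. Their extension beyond quadratics assumes a Lipschitz Hessian and keeps a term linear in $d$. Ye et al. (2025) prove trace bounds by sketching. Akiyama (2026) proves unaccelerated stationarity and Polyak–Łojasiewicz rates under a pointwise trace-norm bound. Orthonormal batches are studied by Kozak et al. (2023).

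**Stepsize hedging.** Our induction follows the recursive gluing of Altschuler & Parrilo (2023). Its invariant is a noisy form of the composable, or primitive, inequalities of Grimmer et al. (2024) and Zhang & Jiang (2024). The Silver exponent is optimal for deterministic predetermined steps (Ye & Liu, 2026; Jeong & Hong, 2026). Those lower bounds count iterations, so they leave room for savings from many cheap ZO steps. Adaptive and random stepsizes beat the Silver exponent with exact gradients (arXiv:2612.38130, 2612.42935, 2612.49304).

**Long steps with noise.** Vernimmen & Glineur (2025) examine relative gradient errors. Bai et al. (2025), Bai & Zhou (2026) and arXiv:2612.50733 study long steps with stochastic gradients. In our setting the noise can exceed the gradient in norm by a factor $\sqrt{d/B_t}$, and we exploit that it is small in each fixed direction.

**Proof devices.** Our moving comparator is related to the noise-driven auxiliary sequence of Nemirovski et al. (2009). Comparing with an earlier iterate is standard in last-iterate analysis (Shamir & Zhang, 2013).

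## 3 PRELIMINARIES

### 3.1 PROBLEM SETUP AND NOTATION

Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, with a minimizer $x^\star$ and $\|x_0-x^\star\|\le R$. Let $H\succeq0$ satisfy
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_H^2\qquad\text{for all }x,y,\tag{1}$$
where $\|z\|_H^2=z^\top Hz$. The class in [ZS] is the case $H=LI$. Denote the eigenvalues of $H$ by $L=\lambda_1\ge\dots\ge\lambda_d$, with $L>0$, and put
$$\tau=\operatorname{tr}H,\qquad d_{\rm eff}(A)=\sum_i\min\{1,A\lambda_i\}.$$

We keep the iteration of [ZS]:
$$x_{t+1}=x_t-\eta_t\widehat g_t,\qquad \widehat g_t=\frac d{2\mu B_t}\sum_{i=1}^{B_t}\big(f(x_t+\mu u_{t,i})-f(x_t-\mu u_{t,i})\big)u_{t,i}.\tag{2}$$
Here $U_t=[u_{t,1},\dots,u_{t,B_t}]$ is a fresh Haar-distributed orthonormal frame. The query count is $Q=2\sum_tB_t$.

Let $f_\mu(x)$ be the average of $f$ over the ball of radius $\mu$ about $x$. This function is convex and satisfies (1). Moreover $f\le f_\mu\le f+L\mu^2/2$ and $\|\nabla f_\mu-\nabla f\|\le L\mu$. The conditional mean of $\widehat g_t$ is $\nabla f_\mu(x_t)$ (Flaxman et al., 2005).

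### 3.2 SILVER STEPSIZES PRIMER

A Silver block consists of two copies of a shorter block separated by one long step, called a spike. Its step sum grows by a factor of about $\rho$ per level. For a block with $k$ levels, we reduce this factor to $\rho-1/(10k)$, which loses less than 5% of the final step sum. We also let the lowest level be a run of $n$ short steps.

## 4 DAMPED ZO-SILVER: ALGORITHM AND THEORETICAL ANALYSIS

**Roadmap.** We first derive an inequality valid on any window of steps. We then state the certificate, the budget, the main theorem and the lower bound. The schedule is specified in Section 4.4.

### 4.1 ASSUMPTIONS AND ORACLE MODEL

Function values are exact. The schedule depends on $L$, on integers $n,k\ge1$, and on one number $D$. We call $D$ *admissible* if
$$D\ge n\tau/L\qquad\text{and}\qquad d_{\rm eff}(n\rho^j/L)\le D\rho^{\beta j}\quad(1\le j\le k).\tag{3}$$
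No eigenvector of $H$ needs to be known.

For the analysis, a *noisy run* is a sequence $x_{t+1}=x_t-\eta_t(g_t+\xi_t)$ with the following properties.

- $g_t=\nabla\phi(x_t)$, where $\phi$ is convex and satisfies (1). It need not have a minimizer.
- $x_0$ and the stepsizes $\eta_t>0$ are deterministic.
- The $\xi_t$ are martingale differences with $\mathbb E\,\xi_t\xi_t^\top\preceq v_tI$ for numbers $v_t$.

Write $F_t=\mathbb E\phi(x_t)$ and $G_t=\mathbb E\|g_t\|^2$. For a window $J=[s,e)=\{s,\dots,e-1\}$, define
$$A(J)=\sum_{t\in J}\eta_t,\qquad V(J)=\sum_{t\in J}\eta_t^2v_t,\qquad S(J)=\sum_{t\in J}\big[2\eta_t(F_t-F_e)-\eta_t^2G_t\big].$$

### 4.2 INGREDIENTS (COVARIANCE, MOVING COMPARATOR, WINDOW INEQUALITY)

**Lemma 4.1** (Covariance). *In (2), let $g_t=\nabla f_\mu(x_t)$ and $\xi_t=\widehat g_t-g_t$. Given the past,*
$$\mathbb E\,\xi_t\xi_t^\top\preceq\Big(\frac{4\|g_t\|^2}{B_t}\mathbf 1_{B_t<d}+5dL^2\mu^2\Big)I.$$

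The proof is in Appendix A.

For the next two lemmas, fix a window $J=[s,e)$ of a noisy run and abbreviate $A(J),V(J),S(J)$ to $A,V,S$. Let $\Pi$ project onto the eigenvectors of $H$ with $\lambda_i>1/A$. Put
$$\Gamma=\sum_{t\in J}\eta_tg_t,\qquad \Xi=\Pi\sum_{t\in J}\eta_t\xi_t,\qquad \tau'=\operatorname{tr}\big(H(I-\Pi)\big).$$
Martingale differences are orthogonal, so $\mathbb E\|\Xi\|^2\le V\operatorname{rank}\Pi$. Hence
$$\mathbb E\|\Xi\|^2+A\tau'V\le d_{\rm eff}(A)\,V.\tag{4}$$

**Lemma 4.2** (Moving comparator). *If $z$ is deterministic or $z=x_s$, then*
$$S+2A\big(F_e-\mathbb E\phi(z)\big)\le\mathbb E\|x_s-z\|^2-\mathbb E\|x_s-z-\Gamma-\Xi\|^2+\mathbb E\|\Xi\|^2+A\tau'V.$$

*Proof.* Let the comparator follow the noise in the flat directions:
$$z_t=z-(I-\Pi)\sum_{s\le i<t}\eta_i\xi_i .$$
Apply (1) at $z$. The linear term has mean zero, so $\mathbb E\phi(z_t)\le\mathbb E\phi(z)+\tau'V/2$.

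The difference $y_t=x_t-z_t$ obeys $y_{t+1}=y_t-\eta_t(g_t+\Pi\xi_t)$. Convexity gives $\langle g_t,y_t\rangle\ge\phi(x_t)-\phi(z_t)$. Therefore
$$\mathbb E\|y_{t+1}\|^2\le\mathbb E\|y_t\|^2-2\eta_t\big(F_t-\mathbb E\phi(z)\big)+\eta_t\tau'V+\eta_t^2G_t+\eta_t^2\,\mathbb E\|\Pi\xi_t\|^2 .$$
Sum over $t\in J$. ∎

**Lemma 4.3** (Window inequality). *For $0<\theta\le1$,*
$$(2-\theta)S\le2(1-\theta)A(F_s-F_e)+\theta A^2G_s+\theta^{-1}d_{\rm eff}(A)\,V.$$

*Proof.* Let $\Delta=F_s-F_e$. Lemma 4.2 with $z=x_s$ gives
$$S-2A\Delta\le-\mathbb E\|\Gamma\|^2-2\,\mathbb E\langle\Gamma,\Xi\rangle+A\tau'V.\tag{5}$$
For $i\ge t$ we have $\mathbb E\langle g_t,\xi_i\rangle=0$. Convexity therefore gives $F_t-F_e\le\sum_{t\le i<e}\eta_i\,\mathbb E\langle g_t,g_i\rangle$. It follows that
$$S\le\mathbb E\|\Gamma\|^2\qquad\text{and}\qquad\Delta\le\mathbb E\langle g_s,\Gamma\rangle .$$
Add these to (5) with weights $1-\theta$ and $2\theta A$. Put $\Gamma'=\Gamma-Ag_s$ and use $\mathbb E\langle g_s,\Xi\rangle=0$. The result is
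$$(2-\theta)S-2(1-\theta)A\Delta\le\theta A^2G_s-\theta\,\mathbb E\|\Gamma'\|^2-2\,\mathbb E\langle\Gamma',\Xi\rangle+A\tau'V .$$
The two middle terms on the right sum to at most $\mathbb E\|\Xi\|^2/\theta$. Now apply (4). ∎

The term $\mathbb E\langle\Gamma,\Xi\rangle$ need not vanish, because later gradients depend on earlier noise. Damping the spikes lets us take $\theta>0$, which absorbs it.

### 4.3 MAIN RESULTS

Algorithm 1 has $N=(n+1)2^k-1$ steps. Its stepsizes sum to $A_k$, where
$$0.95\,n\rho^k\le4LA_k\le n\rho^k.\tag{6}$$
It assigns each step a nominal batch size $b_t$ and uses $B_t=\min\{d,\lceil b_t\rceil\}$. Let $\bar b=\max_tb_t$. The next two propositions are proved in Appendix B.

**Proposition 4.4** (Noisy Silver certificate). *Let $D$ be admissible. Consider a noisy run with the stepsizes of Algorithm 1 and $v_t=4G_t/b_t$. For every point $z$,*
$$F_N-\phi(z)\le\frac{\|x_0-z\|^2}{2A_k}.$$

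**Proposition 4.5** (Budget). *For an absolute constant $C$, we have $\sum_tb_t\le Ck^3(k+\log n)\,2^kD$.*

**Theorem 4.6** (Main theorem). *Let $f$ be as in Section 3.1 and let $D$ be admissible. If $0<\mu\le R/(n\rho^k\sqrt{d\bar b})$, then Algorithm 1 satisfies*
$$\mathbb E f(x_N)-f(x^\star)\le\frac{3LR^2}{n\rho^k},\qquad Q\le\min\big\{2dN,\ C'k^3(k+\log n)\,2^kD\big\},$$
*where $C'$ is an absolute constant.*

*Proof.* We absorb the additive term of Lemma 4.1 by adding one coordinate. Put $\omega=\frac54d\bar bL^2\mu^2$ and $\phi(x,y)=f_\mu(x)+\sqrt\omega\,y$ on $\mathbb R^{d+1}$. This function satisfies (1) with $H\oplus0$, which has the same $L$, $\tau$ and $d_{\rm eff}$.

Extend the iterates by $y_t=-\sqrt\omega\sum_{i<t}\eta_i$, with no noise in the new coordinate. Then $G_t=\mathbb E\|\nabla f_\mu(x_t)\|^2+\omega$. By Lemma 4.1, the extended sequence is a noisy run with $v_t=4G_t/b_t$.

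Apply Proposition 4.4 with $z=(x^\star,-\sqrt\omega A_k)$, and use $f\le f_\mu\le f+L\mu^2/2$:
$$\mathbb Ef(x_N)-f(x^\star)\le\frac{R^2}{2A_k}+\frac{\omega A_k}2+\frac{L\mu^2}2 .$$
By (6) and the bound on $\mu$, the three terms are at most $2.11$, $0.16$ and $0.21$ times $LR^2/(n\rho^k)$.

The query bound follows from $B_t\le\min\{d,b_t+1\}$, Proposition 4.5 and $N\le2^{k+1}n\le2^{k+1}D$. ∎

**Corollary 4.7** (Query complexity). *Let $\kappa=LR^2/\varepsilon\ge2$.*

*(a) With $n=1$ and $D=r_\beta$, the expected error is at most $8LR^2N^{-p}$, and the average batch size is $O(\min\{d,\,r_\beta\log^4N\})$. Expected error $\varepsilon$ thus takes $O(\kappa^q)$ steps and $O(r_\beta\kappa^q\log^4\kappa)$ queries.*

*(b) For $\beta\le\nu\le1$, expected error $\varepsilon$ takes $O\big(r_\nu\,\kappa^{1-2(p-1)(1-\nu)}\log^4\kappa\big)$ queries.*

*(c) Expected error $\varepsilon$ takes $O\big(d^{1-q}(\tau R^2/\varepsilon)^q\log^4\kappa\big)$ queries.*

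*Proof.* For $0<\nu\le1$ we have $d_{\rm eff}(x/L)\le r_\nu x^\nu$ and $\tau/L\le r_\nu$. This gives (a).

For (b), take
$$a=\frac{1-\nu}{1-\beta},\qquad k=\max\{1,\lceil a\log_\rho\kappa\rceil\},\qquad n=\lceil3\kappa^{1-a}\rceil .$$
Then $n\rho^k\ge3\kappa$ and $\rho^{(\nu-\beta)k}\le\rho n^{1-\nu}$, so $D=\rho r_\nu n$ is admissible. Also $2^kD=O(r_\nu\kappa^{1-(1-q)a})$, and $(1-q)a=2(p-1)(1-\nu)$.

For (c), if $\tau R^2/\varepsilon<d$, use (b) with $\nu=1$. Otherwise take $n=\lceil dL/\tau\rceil\le\kappa+1$ and $D=n\tau/L\in[d,2d]$. This is admissible because $d_{\rm eff}\le d$. Take $k=\lceil\log_\rho(3\tau R^2/(d\varepsilon))\rceil$. ∎

**Theorem 4.8** (Lower bound over all batch allocations). *For every $p'>p$ there is $c_0>0$ with the following property. Let $K\ge1$ and $d\ge d_0(K,p')$. Run (2) with any deterministic stepsizes $\eta_t\ge0$, radii $0<\mu_t\le R$ and batch sizes $1\le B_t\le d$ such that $\sum_tB_t\le Kd$. Then some convex $L$-smooth $f$ on $\mathbb R^d$, with $\|x_0-x^\star\|\le R$, has*
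$$\mathbb Ef(x_N)-f(x^\star)\ge c_0LR^2K^{-p'}.$$

The proof is in Appendix C. The number of steps is unrestricted. Taking $H=LI$, where $r_\beta=d$, shows that the exponent $q$ in Corollary 4.7(a) cannot be lowered for such schedules. Taking $H=(\tau/d)I$ shows the same for the bound $d\,(\tau R^2/(d\varepsilon))^q$ in part (c).

*Remark 4.9* (Why a new certificate is needed). Lemma 4.3 of [ZS] asserts that centered errors $\zeta_t$ add only $\sum_t\alpha_t^2\mathbb E\|\zeta_t\|^2$ to the Silver bound. This fails for general 1-smooth convex functions, and we do not use it.

Take $x^2/2$ for $x\ge0$ and $\rho^{1-k}x^2/4$ for $x<0$. Start at $0$ and run $2^k-1$ Silver steps. Inject a single random sign in the step of size $\sqrt2$ before the middle spike. With probability $1/2$, the spike lands at $-\sqrt2\rho^{k-2}$. The remaining steps sum to $\rho^{k-1}-1$, so they shrink this by at most one half. The expected error is at least $\rho^{k-3}/16$, which exceeds the asserted bound of $2$ for $k\ge7$.

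### 4.4 ALGORITHM

Set
$$\delta=\frac1{10k},\quad \hat\rho=\rho-\delta,\quad \chi=1+3\delta,\quad \sigma=2-\sqrt2=\rho^{-\beta},\quad A_j=\frac{n\hat\rho^{\,j}}{4L},\quad w_j=\frac{5D}{\delta\sigma^{j}} .$$
Each block has two labels. The label $P\ge1$ is the precision required of its certificate. The label $W$ is the price that enclosing blocks charge for its noise.

**Algorithm 1** (Damped ZO-Silver). Call $\mathrm{Block}(k,1,w_k)$ and return the last iterate.

- $\mathrm{Step}(\eta,b)$ performs (2) with stepsize $\eta$ and batch size $\min\{d,\lceil b\rceil\}$.
- $\mathrm{Block}(0,P,W)$ performs, for $t=0,\dots,n-1$,
$$\mathrm{Step}\Big(\frac1{4L},\ \frac{8P}{\delta(t+1)}\Big(W+\frac{2Dn}{n-t}\Big)\Big).$$
- $\mathrm{Block}(j,P,W)$, for $j\ge1$, sets $P'=1+\chi\sigma P$ and $W'=W+w_j$, and then calls:
  1. $\mathrm{Block}(j-1,\ P',\ W)$;
  2. $\mathrm{Step}\big((\hat\rho-2)A_{j-1},\ P'W'/\delta^2\big)$;
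  3. $\mathrm{Block}(j-1,\ \sqrt2P,\ \chi\rho^{-2}W')$.

A level-$j$ block has step sum $A_j$, and (6) follows from $(1-\delta/\rho)^k\ge1-k\delta/\rho$. Unlike the rule $B_t\propto\alpha_t$, this schedule gives equal stepsizes different batches according to their position.

## 5 CONCLUSION

Slightly shortened Silver steps keep their rate under two-point estimation. The batches they need are governed by the curvature spectrum and not by the dimension.

**Limitations.** We assume exact values and a fixed envelope $H$, and we report no experiments. The radius $\mu$ must be polynomially small in $d$ and the other parameters. Constants and logarithms are not optimized. For $H=LI$ our query bound equals that of full finite differences, as Theorem 4.8 essentially forces, and momentum is faster. The lower bound needs large $d$ and does not cover random or adaptive stepsizes.

**Outlook.** We do not know the largest $\nu$ for which a deterministic schedule achieves $\widetilde O(r_\nu\kappa^q)$ queries. Corollary 4.7 shows that it is at least $\beta$. It would also be useful to replace the envelope by a pointwise spectral condition.

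## A COVARIANCE OF THE ORTHONORMAL ESTIMATOR

*Proof of Lemma 4.1.* Drop the index $t$. Write $\xi=\xi'+\xi''$, where
$$\xi'=\frac dBUU^\top g-g,\qquad \xi''=\frac dB\sum_ie_iu_i,$$
and $e_i$ is the $i$th difference quotient minus $\langle g,u_i\rangle$. Smoothness and $\|\nabla f_\mu-\nabla f\|\le L\mu$ give $|e_i|\le\frac32L\mu$. For a unit vector $a$, Cauchy–Schwarz and $\mathbb E\|U^\top a\|^2=B/d$ then give $\mathbb E\langle a,\xi''\rangle^2\le\frac94dL^2\mu^2$.

If $B=d$ or $g=0$, then $\xi'=0$. Otherwise the covariance of $\xi'$ commutes with every orthogonal map fixing $g$. So it has $g$ as an eigenvector and is scalar on $g^\perp$.

The ratio $\|U^\top g\|^2/\|g\|^2$ has the $\mathrm{Beta}(\frac B2,\frac{d-B}2)$ law. The eigenvalue along $g$ is therefore $\frac{2(d-B)}{B(d+2)}\|g\|^2$. The trace is $\frac{d-B}B\|g\|^2$, so the other eigenvalue is at most $\|g\|^2/B$. Thus
$$\mathbb E\,\xi'\xi'^\top\preceq\frac{2\|g\|^2}B\,I.\tag{7}$$
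Conclude with $\langle a,\xi\rangle^2\le2\langle a,\xi'\rangle^2+2\langle a,\xi''\rangle^2$. ∎

## B THE CERTIFICATE AND THE BUDGET

Work under the hypotheses of Proposition 4.4. Call a window $J=[s,e)$ *$(P,W)$-certified* if
$$S(J)\ge(1-\delta/P)\,A(J)^2G_e+W\,V(J).$$

**Lemma B.1** (Short steps). *The window of $\mathrm{Block}(0,P,W)$ is $(P,W)$-certified.*

*Proof.* Index the window as $[0,n)$. Put $\eta=1/(4L)$ and $a_t=g_{t+1}-g_t$.

*Step 1: descent.* For any vector $y$, convexity at $x_{t+1}$ and (1) at $x_t$ give
$$\phi(x_{t+1})+\langle g_{t+1},x_t+y-x_{t+1}\rangle\le\phi(x_t+y)\le\phi(x_t)+\langle g_t,y\rangle+\tfrac12\|y\|_H^2 .$$
Take $y=2\eta a_t-\eta\xi_t$, for which $\frac12\|y\|_H^2\le\eta\|a_t\|^2+\eta^2\|\xi_t\|_H^2$. Then
$$\phi(x_t)-\phi(x_{t+1})\ge\eta\langle g_{t+1},g_t\rangle+\eta\|a_t\|^2+\eta\langle g_t,\xi_t\rangle-\eta^2\|\xi_t\|_H^2 .$$
Taking expectations,
$$F_t-F_{t+1}\ge\tfrac\eta2\big(G_t+G_{t+1}+\mathbb E\|a_t\|^2\big)-\eta^2\tau v_t .$$

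Fix $s<n$ and put $\ell=n-s$. Multiply by $2\eta(t-s+1)$ and sum over $s\le t<n$. This yields
$$\eta^{-2}S([s,n))\ge T_s+\mathbb E\|a_s\|^2-2\eta\tau\ell\sum_{t=s}^{n-1}v_t,\qquad T_s:=\sum_{t=s}^{n-1}2(t-s)G_t+\ell G_n.\tag{8}$$
The weights in $T_s$ sum to $\ell^2$.

*Step 2: gradient norms almost decrease.* Apply Lemma 4.3 to $[s,n)$ with $\theta=1$, and use $d_{\rm eff}(A)\le\tau A$. Together with (8), this gives
$$\ell^2G_s\ge T_s-3\eta\tau\ell\sum_{t=s}^{n-1}v_t.\tag{9}$$
We claim that
$$G_s\ge G_n-3\eta\tau\sum_{i=s}^{n-1}\frac{v_i}{n-i}.\tag{10}$$
Use backward induction, inserting (10) for the indices $t>s$ into (9). The coefficient of $-3\eta\tau v_i$ on the right becomes
$$\frac{(i-s)(i-s+1)}{n-i}+\ell\le\frac{\ell(i-s)+\ell(n-i)}{n-i}=\frac{\ell^2}{n-i}.$$
This proves (10).

*Step 3: paying for the noise.* We have two lower bounds:
$$T_0\ge n^2G_n-3\eta\tau\sum_{t<n}\frac{n^2v_t}{n-t},\qquad T_0+\mathbb E\|a_0\|^2\ge\frac12\sum_{t<n}(t+1)G_t .$$
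The first follows from (10). The second uses $G_0/2\le G_1+\mathbb E\|a_0\|^2$. Combine them in (8) with weights $1-\delta/P$ and $\delta/P$:
$$\eta^{-2}S([0,n))\ge\Big(1-\frac\delta P\Big)n^2G_n+\sum_{t<n}\Big[\frac{\delta(t+1)}{2P}G_t-\frac{5\eta\tau n^2}{n-t}v_t\Big].$$
Now $G_t=b_tv_t/4$, and $5\eta\tau n\le2D$ by (3). By the choice of $b_t$, each bracket is at least $Wv_t$. ∎

**Lemma B.2** (Gluing across a spike). *Let $J$ consist of a window $J_1$, a step $s$, and a window $J_2=[s+1,e)$. Suppose $A(J_1)=A(J_2)=a$ and $\eta_s=\gamma a$, where $\gamma=\hat\rho-2$. Put $J'=[s,e)$. For $0\le\zeta\le2\delta$,*
$$S(J)\ge S(J_1)+(\hat\rho^2-\zeta)S(J_2)-(1-\zeta)a^2G_s-\frac5\delta\,d_{\rm eff}(\hat\rho a)\,V(J').$$

*Proof.* Define
$$m=\hat\rho^2-\zeta,\qquad c=\frac{m-\hat\rho}{\hat\rho-1}=\hat\rho-\frac\zeta{\hat\rho-1},\qquad\theta=2-\frac{m-1}c=2-\hat\rho+\frac1{\hat\rho}-\frac\zeta{c\hat\rho}.$$
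Since $\delta\le1/10$, we have $2\le c\le5/2$. Since $2-\rho+1/\rho=0$, we have $\delta/2\le\theta\le1$. In particular $c/\theta\le5/\delta$.

From $c(2-\theta)=m-1$ and $c(1+\gamma)=m-2-\gamma$ we get
$$c(1-\theta)(1+\gamma)=1+m\gamma,\qquad m\gamma^2+c\theta(1+\gamma)^2=1-\zeta.\tag{11}$$

Let $\Delta=F_s-F_e$. By definition,
$$S(J)=S(J_1)+2a\Delta+S(J'),\qquad S(J')=S(J_2)+2\gamma a\Delta-\gamma^2a^2G_s .$$
Consequently
$$S(J)-S(J_1)-mS(J_2)=-c(2-\theta)S(J')+2(1+m\gamma)a\Delta-m\gamma^2a^2G_s .$$
Apply Lemma 4.3 to $J'$, whose step sum is $(1+\gamma)a\le\hat\rho a$. By (11), the terms in $\Delta$ cancel, and the coefficient of $a^2G_s$ is $-(1-\zeta)$. ∎

*Proof of Proposition 4.4.* We show by induction on $j$ that the window of $\mathrm{Block}(j,P,W)$ is $(P,W)$-certified. Lemma B.1 is the case $j=0$. For $j\ge1$ we use
$$\chi(\hat\rho^2-2\delta)\ge(1+3\delta)(1-1.2\delta)\rho^2\ge(1+\delta)\rho^2.\tag{12}$$

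Apply Lemma B.2 with $a=A_{j-1}$ and $\zeta=(1+\delta)\delta/P'$, and write $m=\hat\rho^2-\zeta$. By (3), $5d_{\rm eff}(A_j)/\delta\le w_j$. Inserting the certificates of the two sub-blocks gives
$$\begin{aligned}S(J)\ge{}&m\Big(1-\frac\delta{\sqrt2P}\Big)a^2G_e+W\,V(J_1)+\big(m\chi\rho^{-2}W'-w_j\big)V(J_2)\\&+\frac{\delta^2}{P'}a^2G_s-w_j\eta_s^2v_s .\end{aligned}$$
It remains to check three terms.

1. By (12), the coefficient of $V(J_2)$ is at least $W'-w_j=W$.
2. Since $G_s=b_sv_s/4$ and $\gamma<1/2$, we have $\delta^2a^2G_s/P'=W'a^2v_s/4\ge W'\eta_s^2v_s$. The second line is thus at least $W\eta_s^2v_s$.
3. By (12) and $P'\ge\chi\sigma P$,
$$\frac\zeta{\hat\rho^2}\le\frac\delta{\rho^2\sigma P}=\Big(1-\frac1{\sqrt2}\Big)\frac\delta P .$$
Hence the coefficient of $G_e$ is at least $(1-\delta/P)\hat\rho^2a^2=(1-\delta/P)A_j^2$.

This completes the induction. For the whole run it gives $S\ge w_kV\ge d_{\rm eff}(A_k)V$. On the other hand, Lemma 4.2 and (4) give
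$$S+2A_k\big(F_N-\phi(z)\big)\le\|x_0-z\|^2+d_{\rm eff}(A_k)V .$$
The proposition follows. ∎

*Proof of Proposition 4.5.* Let $X_i$, $Y_i$ and $Z_i$ be the sums of $P$, $W$ and $PW$ over the $2^i$ blocks of level $k-i$. Then $X_0=1$, $Y_0=Z_0=w_k$, and $w_{k-i}=\sigma^iw_k$. The constant $\sigma$ satisfies
$$\sigma+\sqrt2=2,\qquad1+\rho^{-2}=2\sigma,\qquad\sigma+\sqrt2\rho^{-2}<1 .$$
The label rules therefore give
$$X_{i+1}\le2\chi X_i+2^i,\qquad Y_{i+1}\le2\sigma\chi Y_i+(2\sigma)^iw_k,\qquad Z_{i+1}\le\chi Z_i+Y_i+\sigma^iw_kX_i .$$
Since $\chi^k<2$ and $2\sigma>1$, for $i\le k$ we obtain
$$X_i=O(k2^i),\qquad Y_i,\ Z_i=O\big(k(2\sigma)^iw_k\big).$$
Note also that $(2\sigma)^kw_k=50k\,2^kD$.

As $P'\le2P$, the spikes contribute at most
$$2\delta^{-2}\sum_{i<k}\big(Z_i+\sigma^iw_kX_i\big)=O(k^42^kD).$$
Both $\sum_{t<n}\frac1{t+1}$ and $\sum_{t<n}\frac n{(t+1)(n-t)}$ are $O(\log2n)$. The short steps thus contribute
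$$O\big(\delta^{-1}(Z_k+DX_k)\log2n\big)=O(k^32^kD\log2n).\qquad∎$$

## C THE LOWER BOUND

Scale so that $L=R=1$, and put $q'=1/p'<q$. We use one external result.

**Checkpoint bound** (Ye & Liu, 2026, Lemma 2.4 and the instance (11) in its proof). *For each $c>1$ there is $a\ge2$ with the following property. In a nonnegative stepsize schedule, select any $l\ge0$ steps, of sizes $h_1,\dots,h_l>2$. Let $s_1,\dots,s_{l+1}$ be the sums of the other steps before, between and after them. There is a convex 1-smooth function on $\mathbb R^{l+1}$ on which exact gradient descent, started at distance 1 from a minimizer, has final error at least*
$$\frac1{8(1+s_{l+1})}\prod_{i=1}^l\Big(\frac{h_i-2}{c(a+s_i)}\Big)^2.\tag{13}$$

We need a consequence of (13) that charges a short step by its size only. The next two lemmas adapt the extremal-schedule recursion of Jung, Cho and Yun, as described by Ye & Liu (2026).

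**Lemma C.1.** *There is $c\in(1,2]$ such that $x,y,u>0$ and $u(x+y+u)\le cxy$ imply $(x+y+u)^{q'}\le x^{q'}+y^{q'}$.*

*Proof.* Normalize $x+y+u=1$ and assume $x\le y$. Then $y\ge1-3x$, so the claim holds whenever $x^{q'}\ge3x$. If it failed along a sequence $c\downarrow1$, a limit point would have
$$0<x\le y<1,\qquad y\ge\frac{1-x}{1+x},\qquad x^q+y^q<x^{q'}+y^{q'}\le1 .$$
Since $2\rho^{-q}=1$, this forces $x<1/\rho$. It therefore suffices to show that $\varphi(x)=x^q+(\frac{1-x}{1+x})^q\ge1$ on $[0,1/\rho]$.

Equality holds at both endpoints. The derivative $\varphi'$ has the sign of
$$\psi(x)=(1-q)\log\frac{1-x}x+(1+q)\log(1+x)-\log2 .$$
In turn, $\psi'$ has the sign of $-(1+q)x^2+2qx-(1-q)$. This concave quadratic is negative at $0$ and positive at $1/\rho$. So $\psi$ decreases from $+\infty$ and then increases to $\psi(1/\rho)=0$. Thus $\varphi$ rises and then falls, and $\varphi\ge1$. ∎

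Fix this $c$. Consider a list $z_0,u_1,z_1,\dots,u_m,z_m$ with $z_j>0$ and $u_i\ge0$. For $T\subseteq\{i:u_i>0\}$, deleting the entries $u_i$ with $i\in T$ leaves $|T|+1$ segments. Let $\mathcal C(T)$ be the product of the segment sums, multiplied by $\prod_{i\in T}(c/u_i)$. Let $\Phi(u)=\min_T\mathcal C(T)$.

**Lemma C.2.** $\Phi(u)^{q'}\le\sum_jz_j^{q'}$.

*Proof.* Induct on $m$; the case $m=0$ is trivial. The function $\Phi$ is continuous on $[0,\infty)^m$. We may therefore replace $u$ by a minimizer of $\sum_i\sqrt{u_i'}$ over $\{u':\Phi(u')\ge\Phi(u)\}$. If some $u_i=0$, merge its two neighbors and use induction and subadditivity of $z^{q'}$. So assume that all $u_i>0$.

Adding $i$ to $T$ multiplies the cost by $cxy/(u_i(x+y+u_i))$, where $x$ and $y$ are the two new segment sums. This factor is strictly increasing in $x$ and in $y$. Hence
$$\mathcal C(T\cup T')\,\mathcal C(T\cap T')\le\mathcal C(T)\,\mathcal C(T'),$$
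with strict inequality when $T$ and $T'$ are nonempty and disjoint. So optimal sets are closed under intersection, and any two nonempty optimal sets meet.

No index $i$ lies in every optimal set, since otherwise we could decrease $u_i$ without decreasing $\Phi$. Thus $\emptyset$ is optimal. If $m=1$, Lemma C.1 finishes the proof.

Let $m\ge2$. Suppose two distinct indices $i,j$, with $u_i\ge u_j$, lie in every nonempty optimal set. Replace $u_i,u_j$ by $u_i+t,u_j-t$ for a small $t>0$. This preserves $\mathcal C(\emptyset)$, raises the other optimal costs and lowers $\sum_i\sqrt{u_i}$, a contradiction.

Hence nonempty optimal sets exist, and their intersection is an optimal singleton $\{i\}$. Let $x$ and $y$ be its segment sums. The empty set is optimal within each segment, so induction gives $x^{q'}+y^{q'}\le\sum_jz_j^{q'}$. Also $\Phi(u)=x+y+u_i=cxy/u_i$. Apply Lemma C.1. ∎

**Lemma C.3.** *Let $\eta_t\ge0$ and $\sum_t\min\{1,\eta_t\}\le K'$, where $K'\ge1$. On some convex 1-smooth function of at most $K'+1$ variables, exact gradient descent from distance 1 has final error at least $c_1(K')^{-p'}$. Here $c_1>0$ depends only on $p'$.*

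*Proof.* Let $u_1+2,\dots,u_m+2$ be the steps exceeding $2$, so that $m\le K'$. Let $z_j$ be $a$ plus the sum of the other steps in the $j$th gap. Then $\sum_jz_j^{q'}\le\sum_jz_j\le3aK'$.

Put $\Lambda=(3aK')^{p'}$, add $\Lambda$ to $z_m$, and apply Lemma C.2. We obtain a set $T=\{i_1<\dots<i_l\}$ whose original segment sums $M_1,\dots,M_{l+1}$ satisfy
$$(M_{l+1}+\Lambda)\prod_{j\le l}\frac{cM_j}{u_{i_j}}\le2^{p'}\Lambda .$$
Select the steps in $T$. Because $a\ge2$, we have $M_j\ge a+s_j$. So (13) is at least
$$\frac{(M_{l+1}+\Lambda)^2}{8\cdot4^{p'}M_{l+1}\Lambda^2}\ge\frac1{2\cdot4^{p'}\Lambda}.\qquad∎$$

*Proof of Theorem 4.8.* Put $\ell_t=B_t/d$, $a_t=\eta_t/\ell_t$ and $y_t=\eta_t^2/\ell_t=\ell_ta_t^2$. Then $\sum_t\ell_t\le K$.

*Step 1: quadratics constrain the schedule.* On $f=\lambda\|x\|^2/2$, symmetric differences are exact. For $\|x_0\|=1$,
$$\mathbb E\|x_N\|^2=\prod_t\pi_t(\lambda),\qquad\pi_t(\lambda)=1-\ell_t+\ell_t(1-\lambda a_t)^2 .$$
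If this product is at least $1$ for some $\lambda\in[\frac12,1]$, the error is at least $1/4$ and we are done. Otherwise, we average its logarithm over $\lambda\in[\frac12,1]$. Jeong & Hong (2026) use a similar average for exact gradients.

If $a_t\ge8$, then $\pi_t\ge1+y_t/8$. If $a_t<8$, concavity gives $\log\pi_t\ge\ell_t\log(1-\lambda a_t)^2$, whose average is at least $-16\ell_t$. In this case also $y_t\le64\ell_t$. In both cases, the average of $\log\pi_t$ is at least $\frac18\log(1+y_t)-24\ell_t$. Therefore
$$\sum_t\log(1+y_t)\le192K .$$
Since $\eta_t=\sqrt{y_t\ell_t}\le y_t+\ell_t$, it follows that
$$\sum_t\min\{1,\eta_t\}=O(K),\qquad\sum_ty_t+\sum_t\eta_t\le C_K .$$
Here and below, $C_K$ denotes a quantity depending only on $K$.

*Step 2: embed a low-dimensional instance.* Lemma C.3 gives a function $\phi$ of $m=O(K)$ variables. Its exact trajectory $\bar x_t$ has final error $\Omega(K^{-p'})$. Along this trajectory, $\|\nabla\phi(\bar x_t)\|\le\exp(\sum_i\eta_i)\le C_K$.

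Let $E$ extract the first $m$ coordinates. Set $f(x)=\phi(Ex)$ and $x_0=(\bar x_0,0)$. Then
$$E\widehat g_t=\nabla\phi(Ex_t)+\xi_t+\xi_t^{\rm fd},$$
where $\xi_t$ is the projection error and $\xi_t^{\rm fd}$ is the finite-difference error.

The $\xi_t$ are martingale differences. By (7), $\mathbb E\|\xi_t\|^2\le(2m/B_t)\,\mathbb E\|\nabla\phi(Ex_t)\|^2$.

Since $\mu_t\le1$, we have $\|\xi_t^{\rm fd}\|\le\frac d{2B_t}\sum_i\|Eu_{t,i}\|^3$. Since $\mathbb E\|Eu_{t,i}\|^6\le15m^3/d^3$, the $L^2$ norm of $\xi_t^{\rm fd}$ is at most $2m^{3/2}d^{-1/2}$.

*Step 3: compare the trajectories.* Let $e_t=(\mathbb E\|Ex_t-\bar x_t\|^2)^{1/2}$ and $e_\ast=\max_te_t$. Using $\sum_t\eta_t^2/B_t\le C_K/d$, the bounds of Step 2 give
$$e_t\le\sum_{i<t}\eta_ie_i+C_Kd^{-1/2}(1+e_\ast).$$
The discrete Grönwall inequality yields $e_\ast\le C_Kd^{-1/2}(1+e_\ast)$. Thus $e_\ast\le2C_Kd^{-1/2}$ for large $d$, uniformly over schedules.

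By convexity, $\mathbb E\phi(Ex_N)\ge\phi(\bar x_N)-C_Ke_\ast$. For $d\ge d_0(K,p')$, the ZO run therefore retains at least half of the error of the exact trajectory. ∎
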